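\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\SM}{\mathcal{S}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dmin}{\underline{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rule}{\textsf{Rule}}

\title{Optimal Iteration Complexity of Regularized Projected Policy Gradient\\ via Adaptive Anchoring in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Li, Xie and Zhang showed that projected gradient ascent on a regularized MDP, with a repeatedly halved coefficient, finds an $\eps$-optimal policy of the original MDP in $O\big(\frac{|\SM||\AM|\rho\rho_\nu^2}{\eps(1-\gamma)^3}\big)$ iterations, where $\rho$ and $\rho_\nu$ measure distribution mismatch. We keep the coefficient fixed and move the center of the regularizer instead. At the same step size, this replaces $\rho_\nu^2$ by $\rho_\nu$. For any constant step size $\eta$ and a uniform restart distribution, the complexity is $O\big(\frac{|\SM|}{\eta\eps(1-\gamma)}\big)$ plus a term independent of $\eps$. Published bounds for projected policy gradient are at least quadratic in the horizon here. We prove matching lower bounds for a class of regularized gradient methods that contains both schemes. We also prove the worst-case form of the $\Omega(1/T)$ lower bound conjectured by Yang et al.
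\end{abstract}

\section{Introduction}

Policy gradient methods are among the basic tools of reinforcement learning, and the simplest of them is projected gradient ascent over tabular policies. Although the objective is not concave, this method converges to an optimal policy \cite{agarwal}. Its rate suffers from the fact that the gradient at a state is multiplied by the visitation probability of that state. Each state therefore moves with its own effective step size, which changes as the policy changes. Existing analyses pay for this with extra powers of the horizon $H=1/(1-\gamma)$ and of a distribution mismatch coefficient.

Regularization is often added in the hope of faster convergence, at the price of a biased optimum. Yang et al.~\cite{yang} remove the bias with \textsf{AdaptReduce}, which halves the coefficient $\lambda$ between calls to a sub-solver. Their main complexity result \cite[Theorem 3.7]{yang} concerns projected gradient ascent with step size of order $(1-\gamma)^3/|\AM|$. It gives an $\eps$-optimal policy after $O(|\SM||\AM|\rho\rho_\nu^2\widetilde C_\Phi H^3/\eps)$ iterations. The coefficient $\rho_\nu$ can be of order $H$ even for a uniform restart distribution, so its square is costly. They conjecture that the order $1/\eps$ cannot be improved with bounded step sizes, and leave open whether a better scheme can reduce the dependence on the horizon.

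How many projected gradient steps are needed if the regularizer is adapted as well as possible? We answer this question up to absolute constants for a natural class of methods. Our contributions are the following.
\begin{itemize}
\item We propose \textsf{AdaptAnchor}. It takes ordinary projected gradient steps, with one constant step size $\eta$, on a quadratically regularized MDP. From time to time it resets the center of the regularizer to the current policy. For $\eta\le(1-\gamma)^2$ it needs
\[
O\left(\frac{1}{\eta\eps}\min\Big\{|\SM|\rho\rho_\nu,\ \frac{H}{\min_s\nu(s)}\Big\}\right)
\]
iterations, where $\nu$ is the restart distribution. For larger $\eta$ the same bound holds after a burn-in that does not depend on $\eps$ (Theorem~\ref{thm:main}). Table~\ref{table:1} compares this with earlier results.
\item The reset times behind this bound are computed from visitation probabilities. We give two further rules that never read these probabilities and lose only a logarithmic factor (Theorems~\ref{thm:fixed} and~\ref{thm:self}).
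\item We show that both terms of the minimum are optimal, even if the coefficients and centers are chosen with full knowledge of the MDP (Theorem~\ref{thm:lower}). We also prove Conjecture 4.1 of \cite{yang} in its worst-case form (Theorem~\ref{thm:conj}).
\end{itemize}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Reference & Earlier bound & \textsf{AdaptAnchor}, same parameters\\
\hline
\cite[Theorem 3.7]{yang} & $|\SM||\AM|\rho\rho_\nu^2\widetilde C_\Phi H^3/\eps$ & $|\SM||\AM|\rho\rho_\nu H^3/\eps$\\
\hline
\cite[Theorem 2]{xiao}, $\mu=\nu$ & $|\SM||\AM|C_\mu^2H^5/\eps$ & $|\SM||\AM|C_\mu H^4/\eps$\\
\hline
\cite[Theorem 3.3]{liu} & $|\AM|^2C_\mu H^5/(\nu_{\min}\eps)$ & $|\AM|H^4/(\nu_{\min}\eps)$\\
\hline
\end{tabular}
\caption{Number of gradient steps to reach accuracy $\eps$, up to absolute constants, at a step size of order $(1-\gamma)^3/|\AM|$. Here $C_\mu=\|d_\mu^{\pi^*}/\mu\|_\infty\ge1$, and $\widetilde C_\Phi$ depends on the regularizer of \cite{yang}. The first and last entries of the right column are matched by Theorem~\ref{thm:lower}.}
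\label{table:1}
\end{table}

\subsection{Related Work}

For unregularized projected policy gradient, Agarwal et al.~\cite{agarwal} proved an $O(1/\eps^2)$ bound, which Zhang et al.~\cite{zhang} and Xiao~\cite{xiao} improved to $O(1/\eps)$. Liu et al.~\cite{liu} allowed every constant step size and obtained the complexity
\[
\frac{C_\mu H^2}{\eps}\Big(1+\frac{2+5|\AM|}{\eta\nu_{\min}}\Big).
\]
Together with \cite{yang}, these are the closest results to ours, and the best published worst-case bounds that we know for this update. Our leading term is smaller than that of \cite{liu} by a factor of order at least $H|\AM|C_\mu$. Finite termination \cite{liu} and linear convergence \cite{elementary} are also known, with constants that depend on the action gap of the MDP.

Faster rates are available with other updates. Exact line search \cite{bhandari} and geometrically growing step sizes \cite{xiao,liu} approach policy iteration and converge linearly. Dividing the gradient by the visitation probabilities gives policy mirror descent \cite{lan,xiao}, whose $O(1/T)$ rate has no mismatch coefficient. We do not improve on those methods. Our subject, as in the theorem and conjecture of \cite{yang}, is the unpreconditioned gradient step with a bounded step size.

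Re-centering a regularizer is an old idea. It underlies the proximal point method \cite{rockafellar}, and Geist et al.~\cite{geist} regularize an MDP toward the previous policy. In games, Perolat et al.~\cite{perolat} and Abe et al.~\cite{abe} periodically reset an anchor to obtain last-iterate convergence, and Masaka et al.~\cite{masaka} do so separately at each information set. We use anchors for a different purpose, which is to cancel the fluctuation of the visitation probabilities.

Our proofs borrow the three-point inequality and the telescoping under $d^{\pi^*}_\mu$ from the analysis of policy mirror descent \cite{agarwal,lan,xiao}. Restarting a sublinear bound that holds at all states is similar to an argument of Ju and Lan~\cite{ju}. The MDP in Theorem~\ref{thm:lower} is a variant of the chains in \cite{kakade,agarwal}. Lower bounds for other updates appear in \cite{mei,johnson}.

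\section{Preliminaries and Notation}

\paragraph{Markov Decision Processes.}
We consider finite state and action sets $\SM$ and $\AM$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ assigns to each state a vector $\pi_s$ in the simplex $\Delta(\AM)$. It induces a transition matrix $P^\pi$, a reward vector $r^\pi$ and a value $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. We fix a policy $\pi^*$ that is optimal at all states and write $V^*=V^{\pi^*}$. For a distribution $\mu$ on $\SM$, let $V(\mu)=\sum_s\mu(s)V(s)$. A policy is $\eps$-optimal if $V^*(\mu)-V^\pi(\mu)\le\eps$.

Inequalities between vectors are entrywise. The norm $\|\cdot\|$ is Euclidean, and $\Proj$ is the Euclidean projection onto $\Delta(\AM)$, a set of diameter at most $\sqrt2$.

\paragraph{Visitation and mismatch.}
The discounted visitation distribution is $d_\mu^\pi=(1-\gamma)\mu(I-\gamma P^\pi)^{-1}$. Performance is measured under $\mu$. Gradients are exact and are taken under a restart distribution $\nu$ with $\nu_{\min}=\min_s\nu(s)>0$. Define
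\[
\dmin(s)=\min_\pi d_\nu^\pi(s),\qquad
\Lambda_\mu=\sum_s\frac{d_\mu^{\pi^*}(s)}{\dmin(s)},\qquad
\Lambda_\infty=\max_\mu\Lambda_\mu .
\]
Our bounds are stated in terms of $\Lambda_\mu$. To compare them with \cite{yang} we use Assumptions 3.2 and 3.3 of that paper, the latter only at $\lambda=0$.

\begin{asmp}\label{ass:mismatch}
$\|\mu/\nu\|_\infty\le\rho$, and $\|d_\nu^{\pi^*}/d_\nu^\pi\|_\infty\le\rho_\nu$ for every policy $\pi$.
\end{asmp}

This assumption gives $d_\mu^{\pi^*}\le\rho\, d_\nu^{\pi^*}\le\rho\rho_\nu\,\dmin$. Also $\dmin\ge\nu/H$ in every MDP. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_\mu\le\min\left\{|\SM|\rho\rho_\nu,\ \ H|\SM|\Big\|\frac{d_\mu^{\pi^*}}{\nu}\Big\|_\infty,\ \ \frac{H}{\nu_{\min}}\right\}.
\end{equation}

\paragraph{Regularized Markov Decision Processes.}
A penalty $h=(h_s)_{s\in\SM}$ is a family of differentiable convex functions on $\Delta(\AM)$. Let $h^\pi(s)=h_s(\pi_s)$ and define
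\[
V_h^\pi=(I-\gamma P^\pi)^{-1}(r^\pi-h^\pi),\qquad
Q_h^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_h^\pi(s').
\]
Differentiating the first formula shows that the gradient of $V_h^\pi(\nu)$ with respect to $\pi_s$ is $Hd_\nu^\pi(s)\big(Q_h^\pi(s,\cdot)-\nabla h_s(\pi_s)\big)$. A projected gradient step with step size $\eta_k$ and penalty $h_k$ is therefore
\begin{equation}\label{eq:update}
\pi_{k+1,s}=\Proj\Big(\pi_{k,s}+\eta_kHd_\nu^{\pi_k}(s)\big(Q_{h_k}^{\pi_k}(s,\cdot)-\nabla h_{k,s}(\pi_{k,s})\big)\Big),\qquad s\in\SM.
\end{equation}
One iteration always means one such step.

\paragraph{Removing the bias.}
In \cite{yang} the penalty is $h_{k,s}=\lambda_k\Omega$ for a fixed function $\Omega$, and the bias disappears because $\lambda_k\to0$. A penalty also vanishes at the current policy when its center is moved there. The next section uses this second mechanism.

\section{Methodology}\label{sec:method}

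\begin{algorithm}[htb]
\caption{\textsf{AdaptAnchor}}
\label{alg:aa}
\begin{algorithmic}
\STATE {\bfseries Input:} a policy $\pi_0$, a step size $\eta>0$, a number of iterations $T$, a reset rule $\Rule$.
\STATE $\lambda\leftarrow(1-\gamma)/\eta$ and $c_0\leftarrow\pi_0$;
\FOR{$k=0$ {\bfseries to} $T-1$}
\STATE compute $\pi_{k+1}$ by \eqref{eq:update} with $\eta_k=\eta$ and $h_{k,s}(p)=\frac\lambda2\|p-c_{k,s}\|^2$;
\STATE for each $s$, set $c_{k+1,s}\leftarrow\pi_{k+1,s}$ if $\Rule$ resets $s$, and $c_{k+1,s}\leftarrow c_{k,s}$ otherwise;
\ENDFOR
\STATE {\bfseries Return:} $\pi_T$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:aa} ties the policy at each state $s$ to an anchor $c_{k,s}$. The initial policy is arbitrary. We first state what holds for every reset rule, and then specify three rules.

\subsection{Convergence Analysis}

Write $W_k=V_{h_k}^{\pi_k}$ and $Q_k=Q_{h_k}^{\pi_k}$ for the regularized values along the run.

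\begin{defn}\label{def:epoch}
Fix a state $s$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the indices $k+1$ for which $s$ is reset in iteration $k$. The $j$-th epoch of $s$ is the integer interval $[t_{j-1},t_j)$, of length $K_j$. Suppressing $s$, we put
\begin{align*}
\alpha_k&=d_\nu^{\pi_k}(s), & R_j&=\prod_{k=t_{j-1}}^{t_j-1}(1-\alpha_k),\\
D_k&=\frac\lambda2\|\pi_s^*-\pi_{k,s}\|^2\in[0,\lambda], & g_j&=\langle Q_{t_{j-1}}(s,\cdot),\pi_s^*\rangle-W_{t_j}(s).
\end{align*}
\end{defn}

\begin{prop}\label{prop:general}
For every reset rule and every $\eta>0$, the following hold.
\begin{enumerate}
\item[(i)] $V^{\pi_0}=W_0\le W_1\le W_2\le\cdots$, and $W_k\le V^{\pi_k}\le V^*$ for all $k$.
\item[(ii)] Every completed epoch of every state satisfies $(1-R_j)\,g_j\le D_{t_{j-1}}-D_{t_j}$.
\end{enumerate}
\end{prop}

\begin{rem}
Part (ii) is the inequality satisfied by one step of policy mirror descent with step size $(1-R_j)/\lambda$. If we reset in every iteration, Algorithm~\ref{alg:aa} is unregularized projected policy gradient and $1-R_j$ is a single visitation probability. This factor fluctuates, so the resulting bounds on $g_j$ do not telescope. Over a long epoch, however, $1-R_j$ is close to $1$ whatever the visitation probabilities are. The anchor holds back a state while it is visited often, and this restores the telescoping.
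\end{rem}

\subsection{Examples of \textsf{Rule}}

\subsubsection{Visitation Based \textsf{Rule}}

An exact gradient computation produces $d_\nu^{\pi_k}$ along the way. Our first rule uses it to decide when to reset, and for nothing else.

\begin{defn}[\textsf{Rule-I}]
Each state $s$ stores three numbers, initially $B=1$, $R=1$ and $\tau=0$. In iteration $k$ it updates
\[
B\leftarrow\max\{B,1/\alpha_k\},\qquad R\leftarrow(1-\alpha_k)R.
\]
If now $\tau+B(1-R)\le k+1$, the state is reset, and it sets $\tau\leftarrow\tau+B(1-R)$ and then $R\leftarrow1$.
\end{defn}

The quantity $B(1-R)$ measures the progress of the current epoch in units of the smallest step seen so far at $s$. A state that runs ahead of the iteration counter keeps its anchor until the counter catches up. This leads to our main result.

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg:aa} with \textsf{Rule-I} and any $\eta>0$. For every distribution $\mu$ and every $T\ge0$,
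\begin{equation}\label{eq:main1}
V^*(\mu)-V^{\pi_T}(\mu)\le\frac{\Lambda_\mu}{T+1}\Big(\frac1\eta+10H^2\Big).
\end{equation}
Moreover, let $T_0=\lceil40H\Lambda_\infty\rceil\,\lceil\log_4(1+15\eta H^2)\rceil$. For every $T\ge T_0$,
\begin{equation}\label{eq:main2}
V^*(\mu)-V^{\pi_T}(\mu)\le\frac{2\Lambda_\mu}{\eta\,(T-T_0+1)}.
\end{equation}
\end{thm}

Substituting \eqref{eq:Lambda} gives the right column of Table~\ref{table:1} and the following corollary.

\begin{cor}\label{cor:main}
Run Algorithm~\ref{alg:aa} with \textsf{Rule-I}.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:mismatch}, with $\eta=\frac{(1-\gamma)^3}{4|\AM|}$, the policy $\pi_T$ is $\eps$-optimal whenever
\[
T\ge\frac{14\,|\SM||\AM|\rho\rho_\nu}{\eps(1-\gamma)^3}.
\]
\item[(ii)] If $\nu$ is uniform and $\eta>0$ is arbitrary, then $\|V^*-V^{\pi_T}\|_\infty\le\eps$ whenever
\[
T\ge\frac{2|\SM|}{\eta\eps(1-\gamma)}+T_0,\qquad\text{and}\qquad T_0=O\big(|\SM|H^2\log(2+\eta H^2)\big).
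\]
\end{enumerate}
\end{cor}

\subsubsection{Periodic \textsf{Rule}}

The gain does not rely on access to $d_\nu^{\pi_k}$. The next rule has the same loop structure as \textsf{AdaptReduce}: it runs the sub-solver for a prescribed time and then changes the regularizer.

\begin{defn}[\textsf{Rule-II}]
All states are reset every $K=\lceil H\log(4H)/\nu_{\min}\rceil$ iterations.
\end{defn}

\begin{thm}\label{thm:fixed}
Run Algorithm~\ref{alg:aa} with \textsf{Rule-II} and any $\eta>0$. For $0<\eps<H$, we have $\|V^*-V^{\pi_T}\|_\infty\le\eps$ whenever
\[
T\ge\frac{8K}{\eta\eps}+17HK\Big\lceil\log_2\frac H\eps\Big\rceil .
\]
If $\eta\le(1-\gamma)^2$, the right side is $O\big(\frac{H\log(4H)}{\eta\nu_{\min}\eps}\big)$.
\end{thm}

\subsubsection{Movement Based \textsf{Rule}}

A common period has to suit the least visited state. To recover the sharper coefficient $\Lambda_\mu$, each state can tune its own period by observing whether its policy is still moving late in an epoch.

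\begin{defn}[\textsf{Rule-III}]
Each state $s$ starts with $\kappa_1=1$. Its $j$-th epoch has length $K_j=2\lceil\kappa_j\rceil$. At the end of this epoch it sets
\[
\kappa_{j+1}=\kappa_je^{\sigma_j},\qquad\text{where}\quad \sigma_j=\|\pi_{t_j,s}-\pi_{t_j-K_j/2,\,s}\|.
\]
\end{defn}

\begin{thm}\label{thm:self}
Run Algorithm~\ref{alg:aa} with \textsf{Rule-III} and $\eta\le(1-\gamma)^2/|\AM|$. For every $\mu$ and every $T\ge1$,
\[
V^*(\mu)-V^{\pi_T}(\mu)\le\frac{1100\,\Lambda_\mu\log(3T)}{\eta T}.
\]
\end{thm}

This rule looks only at the iterates. It attains the bound of Corollary~\ref{cor:main}(i) up to a logarithm, with no knowledge of $\nu$, $\rho$, $\rho_\nu$ or $\eps$.

\section{Discussion of Optimality and the Lower Bound Conjecture}\label{sec:lower}

We now ask whether a different sequence of penalties could do better.

\begin{defn}\label{def:adm}
A run of \eqref{eq:update} is $\eta$-admissible if $\pi_0$ is the uniform policy, $0<\eta_k\le\eta$ for all $k$, and every $h_{k,s}$ satisfies the following conditions.
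\begin{enumerate}
\item[(a)] It is convex and nonnegative, and its gradient is $\frac{1-\gamma}{\eta_k}$-Lipschitz on $\Delta(\AM)$.
\item[(b)] It vanishes at some point $c_{k,s}$ in the convex hull of $\pi_{0,s},\dots,\pi_{k,s}$, and it is invariant under the permutations of the actions that fix $c_{k,s}$.
\end{enumerate}
The step sizes and penalties may depend on the MDP in any way.
\end{defn}

Condition (a) prevents a step from overshooting the center of the penalty, and (b) prevents the penalty from encoding the solution. When started from the uniform policy, unregularized projected policy gradient is admissible, and so is Algorithm~\ref{alg:aa} with any rule.

\textsf{AdaptReduce} with a smooth symmetric $\Omega$ is admissible too. Subtracting $\min\Omega$ from $\Omega$ does not change its iterates. Its step size is $1/L_\lambda$, and the smoothness bound $L_\lambda$ computed in \cite{yang} is at least $\lambda H$ times the smoothness constant of $\Omega$.

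\begin{thm}\label{thm:lower}
Let $|\AM|\ge2$ and $\rho\ge1$. Let $n$ and $\ell$ be integers with $2\le n\le H/2$ and $\ell\ge1$, and let $|\SM|=\ell n+1$. Suppose that $0<\eps\le1/32$ and $\eta\eps\le2^{-11}\rho|\SM|$. Then there is an MDP, with $\mu$ uniform and $\nu_{\min}=1/(\rho|\SM|)$, that satisfies Assumption~\ref{ass:mismatch} with $\rho$ and $\rho_\nu=n$, and on which every $\eta$-admissible run has
\[
V^*(\mu)-V^{\pi_T}(\mu)\ge2\eps\qquad\text{for all}\quad T\le2^{-13}\,\frac{|\SM|\rho\rho_\nu}{\eta\eps}.
\]
\end{thm}

For these parameters and $\eta\le(1-\gamma)^2$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the optimal worst-case complexity of admissible methods is $\Theta(|\SM|\rho\rho_\nu/(\eta\eps))$. Taking $\rho=1$ and $n=\lfloor H/2\rfloor$ shows that it is $\Theta(|\SM|H/(\eta\eps))$ for uniform $\nu$. For larger $\eta$, both statements hold once $\eps$ is small enough that $T_0$ is negligible.

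Conjecture 4.1 of \cite{yang} concerns a fixed regularizer, bounded step sizes and coefficients that decrease to zero. It does not assume condition (a), so it needs a separate argument. The next theorem covers all bounded coefficient sequences, monotone or not.

\begin{thm}\label{thm:conj}
Let $|\AM|=2$, let $\Omega$ be strictly convex and continuously differentiable on $\Delta(\AM)$, and let $\lambda_0,\eta>0$. There is a discount factor, depending only on $\Omega$ and $\lambda_0$, with the following property. For every $T\ge1$ there is a three-state MDP, with $\mu=\nu$ uniform, on which
\[
V^*(\mu)-V^{\pi_T}(\mu)\ge\min\Big\{\frac1{12},\frac1{8\eta T}\Big\}
\]
for every run of \eqref{eq:update} that starts at the minimizer of $\Omega$ and uses $h_{k,s}=\lambda_k\Omega$ with $0\le\lambda_k\le\lambda_0$ and $0<\eta_k\le\eta$.
\end{thm}

\begin{rem}
The MDP must depend on $T$. The schedule $\lambda_k\equiv0$ is allowed, and with a constant step size it reaches an optimal policy of any fixed MDP in finitely many iterations \cite{liu}. So the conjecture fails if one MDP has to work for all $T$, and holds in the worst-case sense.
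\end{rem}

\section{Conclusion}

Moving the center of the regularizer makes the complexity of projected gradient ascent linear in the mismatch coefficient and, at a given step size, linear in the horizon. Both dependences are optimal among admissible methods in the range of Theorem~\ref{thm:lower}. Our results concern exact gradients and do not address the sampling bounds of \cite{yang}. We do not claim that the burn-in $T_0$ is optimal, and our lower bounds do not separate fixed centers from moving ones.

\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\section{Proof of Section~\ref{sec:method}}

We fix a state $s$ and use the notation of Definition~\ref{def:epoch}. Put $x_k=\pi_{k,s}$ and
\[
F_k(p)=\langle Q_k(s,\cdot),p\rangle-\frac\lambda2\|p-c_{k,s}\|^2 .
\]
The Bellman equation of the regularized MDP says that $W_k(s)=F_k(x_k)$. Since $\eta H=1/\lambda$, the update reads
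\begin{equation}\label{eq:local}
x_{k+1}=\Proj\Big(x_k+\frac{\alpha_k}{\lambda}\nabla F_k(x_k)\Big),\qquad 0<\dmin(s)\le\alpha_k\le1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{lem}\label{lem:step}
For every $p\in\Delta(\AM)$,
\[
\alpha_k\big(F_k(p)-F_k(x_{k+1})\big)\le(1-\alpha_k)\frac\lambda2\|p-x_k\|^2-\frac\lambda2\|p-x_{k+1}\|^2 .
\]
\end{lem}
\begin{proof}
Expanding the quadratic $F_k$ around $x_k$ gives
\[
F_k(p)-F_k(x_{k+1})=\langle\nabla F_k(x_k),p-x_{k+1}\rangle-\frac\lambda2\|p-x_k\|^2+\frac\lambda2\|x_{k+1}-x_k\|^2 .
\]
The optimality condition of the projection in \eqref{eq:local} gives
\begin{align*}
\alpha_k\langle\nabla F_k(x_k),p-x_{k+1}\rangle&\le\lambda\langle x_{k+1}-x_k,p-x_{k+1}\rangle\\
&=\frac\lambda2\big(\|p-x_k\|^2-\|p-x_{k+1}\|^2-\|x_{k+1}-x_k\|^2\big).
\end{align*}
Combine the two and drop the nonpositive term $-(1-\alpha_k)\frac\lambda2\|x_{k+1}-x_k\|^2$.
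\end{proof}

\begin{lem}\label{lem:mono}
$W_k(s)\le F_k(x_{k+1})\le W_{k+1}(s)$.
\end{lem}
\begin{proof}
The first inequality is Lemma~\ref{lem:step} with $p=x_k$. For the second, let $\mathcal TV=r^{\pi_{k+1}}-h_{k+1}^{\pi_{k+1}}+\gamma P^{\pi_{k+1}}V$. This is a monotone contraction with fixed point $W_{k+1}$. The number $h_{k+1,s}(x_{k+1})$ equals either $h_{k,s}(x_{k+1})$ or $0$. Hence
\[
(\mathcal TW_k)(s)=\langle Q_k(s,\cdot),x_{k+1}\rangle-h_{k+1,s}(x_{k+1})\ge F_k(x_{k+1})\ge W_k(s).
\]
This holds at every state, so the sequence $\mathcal T^nW_k$ is nondecreasing in $n$. Its limit $W_{k+1}$ is therefore at least $\mathcal TW_k$.
\end{proof}

Part (i) of the proposition follows, because the penalties are nonnegative and $c_0=\pi_0$. In particular, each $Q_k(s,a)$ is nondecreasing in $k$ and lies in $[0,H]$. Part (ii) is the case $m=t_{j-1}$ of the next lemma.

\begin{lem}\label{lem:epoch}
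Let $t_{j-1}\le m<t_j$ and $R=\prod_{k=m}^{t_j-1}(1-\alpha_k)$. Then
\[
(1-R)(g_j-D_{t_{j-1}})\le RD_m-D_{t_j}.
\]
\end{lem}
\begin{proof}
Put $\zeta=g_j-D_{t_{j-1}}$ and let $k\in[t_{j-1},t_j)$. We have $c_{k,s}=x_{t_{j-1}}$ and $Q_k\ge Q_{t_{j-1}}$, and Lemma~\ref{lem:mono} gives $F_k(x_{k+1})\le W_{t_j}(s)$. Therefore $F_k(\pi_s^*)-F_k(x_{k+1})\ge\zeta$. Lemma~\ref{lem:step} with $p=\pi_s^*$ now yields
\[
D_{k+1}+\zeta\le(1-\alpha_k)(D_k+\zeta).
\]
Since $1-\alpha_k\ge0$, we can iterate this to get $D_{t_j}+\zeta\le R(D_m+\zeta)$, which is the claim.
\end{proof}

\subsection{From Epochs to the Value Gap}

Define $E_k=\|V^*-W_k\|_\infty$ and
\[
u_k=V^*(s)-W_k(s),\qquad v_k=\gamma\big[P^{\pi^*}(V^*-W_k)\big](s),\qquad G_k(s)=u_k-v_k .
\]
By Proposition~\ref{prop:general}(i), the sequences $E_k$, $u_k$ and $v_k$ are nonincreasing, and $0\le u_k,v_k\le E_k\le H$. Since $\langle Q_k(s,\cdot),\pi_s^*\rangle=V^*(s)-v_k$, we have
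\begin{equation}\label{eq:g}
g_j=u_{t_j}-v_{t_{j-1}}.
\end{equation}
As a vector, $G_k=(I-\gamma P^{\pi^*})(V^*-W_k)$. Thus, for every $\mu$,
\begin{equation}\label{eq:pdl}
V^*(\mu)-V^{\pi_k}(\mu)\le V^*(\mu)-W_k(\mu)=H\sum_sd_\mu^{\pi^*}(s)G_k(s),
\end{equation}
and the middle expression is nonincreasing in $k$.

\begin{lem}\label{lem:window}
Suppose every epoch of $s$ that meets $[k_0,k_1)$ has length at most $K$. Let $\mathcal J$ index the epochs contained in $[k_0,k_1)$. Then
\[
\sum_{k=k_0}^{k_1-1}G_k(s)\le\sum_{j\in\mathcal J}K_jg_j+4KE_{k_0}.
\]
\end{lem}
\begin{proof}
At most two epochs meet the interval without being contained in it. They contribute at most $2KE_{k_0}$, since $G_k(s)\le E_{k_0}$ for $k\ge k_0$. For $k$ in an epoch $j\in\mathcal J$, monotonicity and \eqref{eq:g} give
\[
G_k(s)\le u_{t_{j-1}}-v_{t_j}=g_j+(u_{t_{j-1}}-u_{t_j})+(v_{t_{j-1}}-v_{t_j}).
\]
Both differences are nonnegative, and each sums over $j\in\mathcal J$ to at most $E_{k_0}$. They contribute at most another $2KE_{k_0}$.
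\end{proof}

We will also use summation by parts. If $0\le b_i\le\dots\le b_l$, then $D_k\in[0,\lambda]$ implies
\begin{equation}\label{eq:parts}
\sum_{j=i}^lb_j(D_{t_{j-1}}-D_{t_j})\le b_iD_{t_{i-1}}+\sum_{j=i}^{l-1}(b_{j+1}-b_j)D_{t_j}\le\lambda b_l .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bar B=1/\dmin(s)\ge1$. The stored number $B$ is nondecreasing and never exceeds $\bar B$. The stored number $\tau$ is constant within an epoch, so every epoch ends. Let $B_j$ be the value of $B$ at the $j$-th reset, and put $\theta_j=B_j(1-R_j)$. After this reset, $\tau$ equals $\tau_j=\theta_1+\dots+\theta_j$. We set $\tau_0=0$.

\begin{lem}\label{lem:clock}
We have $t_j-1<\tau_j\le t_j$ for all $j\ge0$, and $K_j\le2\bar B$ for all $j\ge1$.
\end{lem}
\begin{proof}
The case $j=0$ is clear. For $j\ge1$, the inequality $\tau_j\le t_j$ is the reset test. We prove the lower bound by induction.

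If $K_j=1$, then $\theta_j=B_j\alpha_{t_{j-1}}\ge1$, so $\tau_j\ge\tau_{j-1}+1>t_{j-1}=t_j-1$. If $K_j>1$, the test failed in iteration $t_j-2$, so at that time $\tau_{j-1}+B(1-R)>t_j-1$. Within an epoch $B(1-R)$ is nondecreasing, and again $\tau_j>t_j-1$.

Finally, $K_j<\tau_j+1-\tau_{j-1}=\theta_j+1\le2\bar B$.
\end{proof}

\begin{lem}\label{lem:regret}
For all $k_0<k_1$ and every $\mu$,
\[
\sum_{k=k_0}^{k_1-1}\big(V^*(\mu)-W_k(\mu)\big)\le H\Lambda_\mu(\lambda+10E_{k_0}).
\]
\end{lem}
\begin{proof}
Let $\mathcal J$ be as in Lemma~\ref{lem:window}. It consists of consecutive indices and may be empty. By Proposition~\ref{prop:general}(ii) and \eqref{eq:parts},
\[
\sum_{j\in\mathcal J}\theta_jg_j\le\sum_{j\in\mathcal J}B_j(D_{t_{j-1}}-D_{t_j})\le\lambda\bar B .
\]
Next we replace the weights $\theta_j$ by the lengths $K_j$. By Lemma~\ref{lem:clock}, every sum
\[
\sum_{j=i}^l(K_j-\theta_j)=(t_l-\tau_l)-(t_{i-1}-\tau_{i-1})
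\]
lies in $(-1,1)$. The sequences $(u_{t_j})_{j\in\mathcal J}$ and $(v_{t_{j-1}})_{j\in\mathcal J}$ are nonincreasing, with values in $[0,E_{k_0}]$. Abel's inequality therefore gives
\[
\Big|\sum_{j\in\mathcal J}(K_j-\theta_j)u_{t_j}\Big|\le E_{k_0},\qquad
\Big|\sum_{j\in\mathcal J}(K_j-\theta_j)v_{t_{j-1}}\Big|\le E_{k_0}.
\]
With \eqref{eq:g} we obtain $\sum_{j\in\mathcal J}K_jg_j\le\lambda\bar B+2E_{k_0}$. Lemma~\ref{lem:window} with $K=2\bar B$ then shows
\[
\sum_{k=k_0}^{k_1-1}G_k(s)\le\lambda\bar B+2E_{k_0}+8\bar BE_{k_0}\le\frac{\lambda+10E_{k_0}}{\dmin(s)}.
\]
Multiply by $Hd_\mu^{\pi^*}(s)$, sum over $s$, and use \eqref{eq:pdl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The summands in Lemma~\ref{lem:regret} are nonincreasing. So, for $T\ge k_0$,
\begin{equation}\label{eq:last}
V^*(\mu)-V^{\pi_T}(\mu)\le V^*(\mu)-W_T(\mu)\le\frac{H\Lambda_\mu(\lambda+10E_{k_0})}{T-k_0+1}.
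\end{equation}
Taking $k_0=0$ and using $H\lambda=1/\eta$ and $E_0\le H$ proves \eqref{eq:main1}.

Let $N=\lceil40H\Lambda_\infty\rceil$. The iterates do not depend on $\mu$, so we may apply \eqref{eq:last} to every point mass. This gives $E_{k+N}\le\lambda/40+E_k/4$ for all $k$, and hence $E_{nN}\le\lambda/30+4^{-n}H$. For $n=\lceil\log_4(1+15\eta H^2)\rceil$ we have $4^{-n}H\le\lambda/15$. Thus $E_{T_0}\le\lambda/10$, and \eqref{eq:last} with $k_0=T_0$ proves \eqref{eq:main2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Since $\alpha_k\ge\nu_{\min}/H$, every epoch has $R_j\le e^{-K\nu_{\min}/H}\le1/(4H)$. Consider an epoch contained in $[k_0,k_0+N)$. By \eqref{eq:g} we have $g_j\le E_{k_0}$, so Proposition~\ref{prop:general}(ii) gives
\[
g_j\le D_{t_{j-1}}-D_{t_j}+R_jg_j\le D_{t_{j-1}}-D_{t_j}+\frac{E_{k_0}}{4H}.
\]
By Lemma~\ref{lem:window}, every state satisfies
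\[
\sum_{k=k_0}^{k_0+N-1}G_k(s)\le K\lambda+\frac{NE_{k_0}}{4H}+4KE_{k_0}.
\]
Applying \eqref{eq:pdl} to point masses and using monotonicity, we get
\[
E_{k_0+N}\le\frac KN\Big(\frac1\eta+4HE_{k_0}\Big)+\frac{E_{k_0}}4 .
\]
So if $E_{k_0}\le\delta$, then $N=\lceil4K/(\eta\delta)+16HK\rceil\le4K/(\eta\delta)+17HK$ further iterations give $E_{k_0+N}\le\delta/2$. Apply this to $\delta=H,H/2,H/4,\dots$ as long as $\delta>\eps$. There are $\lceil\log_2(H/\eps)\rceil$ such values, and their reciprocals sum to at most $2/\eps$. This proves the first claim.

If $\eta\le H^{-2}$, then $H\lceil\log_2(H/\eps)\rceil\le2H^2/\eps\le2/(\eta\eps)$, which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:self}}

The condition on $\eta$ means that $\lambda\ge|\AM|H$. Abbreviate $\dmin=\dmin(s)$, and put $n_j=\lceil\kappa_j\rceil$ and $\bar\kappa=\log(3T)/\dmin\ge1$. Let $l$ be the number of epochs contained in $[0,T)$, so that $l\le T/2$. Note that $\kappa_j$ is nondecreasing and $\sigma_j\le\sqrt2$.

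\begin{lem}\label{lem:kappa}
$\kappa_{l+1}\le e^4\bar\kappa$.
\end{lem}
\begin{proof}
Put $q_j=\|Q_{t_j}(s,\cdot)-Q_{t_{j-1}}(s,\cdot)\|_1/\lambda$. Each entry of $Q_k$ is nondecreasing and lies in $[0,H]$, so $\sum_jq_j\le|\AM|H/\lambda\le1$.

Fix an epoch $j$. For $k$ in this epoch, let $z_k=x_{t_{j-1}}+Q_k(s,\cdot)/\lambda$. Then $\|z_k-z_{t_{j-1}}\|\le q_j$ by monotonicity, and \eqref{eq:local} reads
\[
x_{k+1}=\Proj\big((1-\alpha_k)x_k+\alpha_kz_k\big).
\]
Let $y=\Proj(z_{t_{j-1}})$. The vector $z_{t_{j-1}}-y$ lies in the normal cone of the simplex at $y$, so $y=\Proj((1-\alpha_k)y+\alpha_kz_{t_{j-1}})$. Since the projection is nonexpansive,
\[
\|x_{k+1}-y\|\le(1-\alpha_k)\|x_k-y\|+\alpha_kq_j .
\]
Hence $\|x_k-y\|\le\sqrt2\,e^{-\dmin\,(k-t_{j-1})}+q_j$ for $t_{j-1}\le k\le t_j$. Using this at the midpoint and at the end of the epoch gives
\begin{equation}\label{eq:sigma}
\sigma_j\le2\sqrt2\,e^{-\dmin\, n_j}+2q_j .
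\end{equation}

Suppose $\kappa_{l+1}>\bar\kappa$, since otherwise we are done. Let $i\le l$ be the last index with $\kappa_i\le\bar\kappa$. For $j>i$ we have $e^{-\dmin\,n_j}\le1/(3T)$. By \eqref{eq:sigma},
\[
\log\frac{\kappa_{l+1}}{\bar\kappa}\le\sigma_i+\sum_{j=i+1}^l\sigma_j\le\sqrt2+\frac T2\cdot\frac{2\sqrt2}{3T}+2<4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
Apply Lemma~\ref{lem:epoch} at the midpoint $m=t_j-n_j$ and rearrange:
\[
g_j\le D_{t_{j-1}}-D_{t_j}+\frac{R}{1-R}(D_m-D_{t_j}).
\]
Here $R\le e^{-\dmin\,n_j}$, so $R/(1-R)\le1/(\dmin\,n_j)$. Also $|D_m-D_{t_j}|\le\sqrt2\lambda\sigma_j$, because the simplex has diameter at most $\sqrt2$. Since $K_j=2n_j$,
\[
K_jg_j\le K_j(D_{t_{j-1}}-D_{t_j})+\frac{2\sqrt2\,\lambda\sigma_j}{\dmin}.
\]
We have $\sum_{j\le l}\sigma_j=\log\kappa_{l+1}\le\log(3T)$. Indeed, this is trivial if $l=0$, and otherwise $\kappa_{l+1}\le e^{\sqrt2}\kappa_l\le e^{\sqrt2}T/2<3T$.

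The lengths $K_j$ are nondecreasing. By Lemma~\ref{lem:kappa}, every epoch that meets $[0,T)$ has length at most $K=4e^4\bar\kappa$. Now Lemma~\ref{lem:window}, inequality \eqref{eq:parts} and $E_0\le H\le\lambda$ give
\[
\sum_{k=0}^{T-1}G_k(s)\le K\lambda+2\sqrt2\,\lambda\bar\kappa+4K\lambda=(20e^4+2\sqrt2)\lambda\bar\kappa\le\frac{1100\,\lambda\log(3T)}{\dmin(s)}.
\]
The theorem follows from \eqref{eq:pdl}, monotonicity and $H\lambda=1/\eta$.
\end{proof}

\section{Proof of Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The MDP.}
Put $\delta=32\eps\le1$. There is an absorbing state $z$, and there are $\ell$ disjoint copies of a chain with states $1,\dots,n$. Action $1$ moves from state $i\ge2$ to state $i-1$. At state $1$ it moves to $z$ and earns $\delta$. Every other action moves to $z$, and all other rewards are zero.

Let $\mu$ be uniform. Let $\nu$ put mass $\nu_0=1/(\rho|\SM|)$ on each chain state and the remaining mass on $z$. Then $\|\mu/\nu\|_\infty=\rho$ and $\nu_{\min}=\nu_0$. Fix one chain, and let $p_i$ be the probability of action $1$ at its state $i$. For every policy,
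\begin{equation}\label{eq:chain}
V^\pi(i)=\gamma^{i-1}\delta\prod_{j=1}^ip_j,\qquad
Hd_\nu^\pi(i)=\nu_0\sum_{m=i}^n\gamma^{m-i}\prod_{j=i+1}^mp_j\in[\nu_0,n\nu_0].
\end{equation}
Every trajectory is at $z$ from time $n$ on, so $d_\nu^\pi(z)\ge\gamma^n\ge1-n/H\ge1/2$. Hence $\|d_\nu^{\pi'}/d_\nu^\pi\|_\infty\le n$ for all policies $\pi$ and $\pi'$. In particular, Assumption~\ref{ass:mismatch} holds with $\rho_\nu=n$.

Consider an $\eta$-admissible run. Write $p_i(k)$ for the value of $p_i$ under $\pi_k$, and put $M_i(k)=\max_{k'\le k}p_i(k')$.

\begin{lem}\label{lem:speed}
$M_i(k+1)\le M_i(k)+\eta\delta\,Hd_\nu^{\pi_k}(i)\prod_{j<i}p_j(k)$.
\end{lem}
\begin{proof}
The projection commutes with permutations of the actions. By induction and condition (b), the policy at $z$ therefore stays uniform. Likewise, the policy and the center at each chain state stay on the segment
\[
x(p)=\Big(p,\frac{1-p}{|\AM|-1},\dots,\frac{1-p}{|\AM|-1}\Big),\qquad p\in[0,1].
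\]
It follows that $c_{k,z}=\pi_{k,z}$, so $V_{h_k}^{\pi_k}(z)=0$ and $Q_{h_k}^{\pi_k}(i,a)=0$ for $a\ne1$. The penalties are nonnegative, so \eqref{eq:chain} gives
\[
q:=Q_{h_k}^{\pi_k}(i,1)\le\delta\prod_{j<i}p_j(k).
\]
Let $\beta=\|x(1)-x(0)\|^2\ge1$, $\phi(p)=h_{k,i}(x(p))$ and $w=\eta_kHd_\nu^{\pi_k}(i)$. The new iterate lies on the segment, so it is also the projection onto the segment. Thus $p_i(k+1)$ is the point of $[0,1]$ closest to
\[
\psi(p_i(k))+\frac{wq}\beta,\qquad\text{where}\quad\psi(p)=p-\frac{w\,\phi'(p)}\beta .
\]
By (a), the function $\phi'/\beta$ is $\frac1{\eta_kH}$-Lipschitz. Since $w\le\eta_kH$, the map $\psi$ is nondecreasing.

The lemma is trivial if $M:=M_i(k)=1$. If $M<1$, then by (b) the convex function $\phi$ has a minimizer in $[0,M]$, so $\phi'(M)\ge0$. Hence $\psi(p_i(k))\le\psi(M)\le M$, and the bound on $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
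Let $N=\lfloor1/(64\eta\nu_0\delta)\rfloor=\lfloor2^{-11}\rho|\SM|/(\eta\eps)\rfloor$. By hypothesis $N\ge1$, and so $N\ge2^{-12}\rho|\SM|/(\eta\eps)$. We claim that
\begin{equation}\label{eq:wave}
p_i(k)\le\frac34\qquad\text{whenever}\quad k\le iN .
\end{equation}
We use strong induction on $k$, starting from $p_i(0)=1/|\AM|\le1/2$. Let $k\le iN$. Each $k'<k$ lies in $[(m-1)N,mN)$ for some $1\le m\le i$. By the induction hypothesis, $p_j(k')\le3/4$ for all $j\ge m$. Then \eqref{eq:chain} gives $Hd_\nu^{\pi_{k'}}(i)\le4\nu_0$, and also $\prod_{j<i}p_j(k')\le(3/4)^{i-m}$. Summing Lemma~\ref{lem:speed} over $k'<k$ yields
\[
p_i(k)\le\frac12+4\eta\nu_0\delta N\sum_{m=1}^i\Big(\frac34\Big)^{i-m}\le\frac12+16\eta\nu_0\delta N\le\frac34 .
\]
This proves \eqref{eq:wave} in every chain.

Now let $T\le nN/2$. For each chain state $i\ge n/2$, \eqref{eq:chain} and \eqref{eq:wave} give
\[
V^*(i)-V^{\pi_T}(i)\ge\frac{\gamma^{i-1}\delta}4\ge\frac\delta8 .
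\]
There are at least $\ell(n+1)/2\ge|\SM|/2$ such states. Therefore $V^*(\mu)-V^{\pi_T}(\mu)\ge\delta/16=2\eps$. Finally, $nN/2\ge2^{-13}|\SM|\rho n/(\eta\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conj}}

\begin{proof}
Adding a constant to $\Omega$ shifts all action values equally and leaves the iterates unchanged, so assume $\min\Omega=0$. Let $\phi(p)=\Omega(p,1-p)$ and $L=\max_{[0,1]}|\phi'|$. Label the actions so that the minimizer $\bar p$ of $\phi$ is at most $1/2$. By strict convexity, $\phi(p)\ge\phi(3/4)>0$ for $p\ge3/4$. Choose $\gamma$ so that
\[
\gamma H\ge\max\Big\{1,\ 4\lambda_0L,\ \frac{L}{\phi(3/4)}\Big\},
\]
and put $\delta=\min\{1,3/(2\eta T)\}$.

The MDP has states $x,y,z$, of which $y$ and $z$ are absorbing. At $x$, action $1$ leads to $y$ and action $2$ leads to $z$, both with reward $0$. At $y$ the two actions earn $1$ and $0$ respectively. At $z$ both earn $1-\delta/(\gamma H)\in[0,1]$.

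Let $p_s(k)$ be the probability of action $1$ at $s$ under $\pi_k$. With two actions, \eqref{eq:update} says that $p_s(k+1)$ is the point of $[0,1]$ closest to
\[
p_s(k)+\frac{\eta_kHd_\nu^{\pi_k}(s)}2\Big(Q_{h_k}^{\pi_k}(s,1)-Q_{h_k}^{\pi_k}(s,2)-\lambda_k\phi'(p_s(k))\Big).
\]
At $z$ the two action values agree and $\bar p$ minimizes $\phi$, so $p_z(k)=\bar p$ for all $k$. Consequently,
\[
Q_{h_k}^{\pi_k}(x,1)-Q_{h_k}^{\pi_k}(x,2)=\delta-\gamma H\big(1-p_y(k)+\lambda_k\phi(p_y(k))\big).
\]
If $p_y(k)\le3/4$, the subtracted term is at least $\gamma H/4\ge\lambda_0L\ge\lambda_kL$. If $p_y(k)>3/4$, it is at least $\gamma H\lambda_k\phi(3/4)\ge\lambda_kL$. In both cases
\[
Q_{h_k}^{\pi_k}(x,1)-Q_{h_k}^{\pi_k}(x,2)-\lambda_k\phi'(p_x(k))\le\delta .
\]
No transition enters $x$, so $Hd_\nu^{\pi_k}(x)=1/3$ and $p_x(k+1)\le p_x(k)+\eta\delta/6$. Hence $p_x(T)\le1/2+\eta\delta T/6\le3/4$.

Finally, $V^*(x)=\gamma H$, while $V^{\pi_T}(x)\le\gamma H-(1-p_x(T))\delta$. We conclude that
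\[
V^*(\mu)-V^{\pi_T}(\mu)\ge\frac13\cdot\frac\delta4=\min\Big\{\frac1{12},\frac1{8\eta T}\Big\}.\qedhere
\]
\end{proof}

\end{document}
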